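# A reflected interior-point algorithm with nearly square-root iteration bounds for large updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We change large-update interior-point methods in one respect: the search direction is computed at $2z^k-z^{k-1}$ instead of at the iterate $z^k$. Each iteration still solves one linear system. For linear optimization, from a central starting point and with a suitable constant step size, the resulting primal-dual method needs $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations. This holds for every fixed update parameter, the threshold $\tau=n$, and every fixed kernel function that consists of the quadratic growth term and a convex decreasing term with bounded curvature on $[\frac12,\infty)$. The class contains the classical logarithmic kernel, whose standard large-update bound is $O(n\log\frac n\varepsilon)$, and the modified logarithmic kernel of Liu and Hua.

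The same change turns Dikin's affine-scaling method, started at a central point and run with a suitable constant step length, into an $O(\sqrt nL\log(nL))$-iteration algorithm for linear and semidefinite optimization, where $L=\ln\frac n\varepsilon$. Without the change, Dikin's method can fail to converge on a semidefinite problem even from such a point.

**Keywords** Linear programming · Interior-point methods · Kernel function · Affine scaling · Polynomial complexity

**Mathematics Subject Classification** 90C05 · 90C22 · 90C51

## 1 Introduction

Since Karmarkar's work [2], interior-point methods (IPMs) for linear optimization (LO) have come in two forms. Small-update methods reduce the barrier parameter by a factor $1-\Theta(1/\sqrt n)$ and need $O(\sqrt n\log\frac n\varepsilon)$ iterations. Large-update methods reduce it by a constant factor. They are preferred in practice, but with the classical Newton direction their standard bound is $O(n\log\frac n\varepsilon)$ [3].

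The known remedies change the equations that are solved.

- Higher-order methods [4–6] reach or approach the square-root bound by solving several systems per iteration.
- Peng et al. [7] and Bai et al. [8] use steeper kernel functions. They reach $O(\sqrt n\log n\log\frac n\varepsilon)$ when the steepness grows with $n$.
- Ai and Zhang [9] obtain $O(\sqrt n\log\frac n\varepsilon)$ in a wide neighborhood by splitting the direction into two parts with different step sizes.
- Jiang et al. [10] recenter by solving a nonlinear fixed-point equation.

Liu and Hua [1] state the bound $O(\sqrt n\log\frac n\varepsilon)$ for the large-update method with the kernel

$$\psi(t)=\frac{t^2-1}{2}+2\ln\Big(1+\frac1t\Big)-2\ln2. \tag{1}$$

Their estimate contains a factor $\lambda=1+1/t_0$, which is treated as a constant. It comes from [1, Lemma 3.3], whose proof needs $t\ge t_0$ for the solution $t\le1$ of $-\psi'(t)=2z$. This solution is at most $1/z$, and the lemma is applied with $z$ of order $\sqrt n$. Hence $\lambda$ is at least of order $\sqrt n$, and the argument does not improve the classical bound. What is missing is a reason for the scaled iterates to stay above a constant $t_0$.

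In this paper we show that such a lower bound holds if the direction is computed at the reflection of the previous iterate in the current one. This gives two results, both for a central starting point and a constant step length.

The first is the large-update bound $O(\sqrt n\log n\log\frac n\varepsilon)$ for every kernel satisfying condition (5) below (Theorem 5.1 and Corollary 5.2). It covers (1) and the classical Newton direction. Nothing is assumed about the kernel near zero.

The second concerns the largest possible update, in which the barrier parameter of the primal method is set to zero. The direction is then that of Dikin [11]. We know of no published polynomial bound for his method, and in semidefinite optimization (SDO) it can converge to a non-optimal point [12]. The polynomial variants in [5, 6, 13] use primal-dual scaling or replace Dikin's ellipsoid by a cone. We prove that the reflected method needs $O(\sqrt nL\log(nL))$ iterations for LO and SDO (Theorem 5.4). Proposition 5.5 shows that the reflection is essential in SDO.

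These bounds exceed the small-update bound by a logarithmic factor. What is new is that they are attained with the unmodified first-order directions and one linear system per iteration.

The reflected step is due to Popov [14] and Malitsky [15] in the setting of variational inequalities. Momentum has also been used in an arc-search IPM [16]. Our analysis borrows three classical ideas: quadratic identities for one-leg methods [17], iterated Cauchy estimates from averaging theory [18], and interpolation between differences [19]. Section 5.2 also uses the fact that affine-scaling trajectories are straight lines in gradient coordinates [20].

Section 2 describes the algorithm. Section 3 contains the properties of kernel functions and reflected sequences. Section 4 analyzes one outer iteration, and Section 5 derives the iteration bounds. Section 6 concludes.

We use the following notation. The all-one vector is $e$, and $\|\cdot\|$ is the 2-norm. Products, quotients and functions of vectors are componentwise. When a vector in $\mathbb R^n$ multiplies a pair $(x,s)$, it multiplies both parts. For a sequence $u_k$ we write $\partial u_k=u_k-u_{k-1}$ and $\tilde u_k=u_k+\partial u_k$, and $\partial^j$ is the $j$-fold difference. Throughout, $n\ge2$ and $0<\varepsilon\le1$.

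## 2 The reflected interior-point algorithm

We consider

$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A$ has full row rank and $n$ columns. As in [1, 3], we assume that $x=s=e$ is feasible. We omit $y$, which is determined by $s$.

For a strictly feasible $z=(x,s)$ and $\mu>0$, put $v=\sqrt{xs/\mu}$ and $\Psi(v)=\sum_i\psi(v_i)$. The search direction $D(z)=(\Delta x,\Delta s)$ solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v). \tag{2}$$

The vectors $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal, so

$$d_x+d_s=-\psi'(v),\qquad \|(d_x,d_s)\|=\|\psi'(v)\|. \tag{3}$$

The algorithm is shown in Fig. 1. Replacing $2z-z^-$ by $z$ gives the generic algorithm of [1, 8].

```
Input: threshold τ, accuracy ε, update parameter θ, step size α
z := (e, e);  μ := 1
while nμ ≥ ε do
    μ := (1 − θ)μ;  z⁻ := z
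    while Ψ(v) > τ do
        solve (2) at the point 2z − z⁻ to obtain D
        z⁻ := z;  z := z + αD
    end
end
```

**Fig. 1** Reflected algorithm

The idea is as follows. By (3), a continuous motion along $D$ never lowers a component $v_i\le1$. When a positive coordinate moves from $q$ to $q^+$ in one step, we have

$$\frac{q^+-q}{q^+}\le\ln\frac{q^+}{q}\le\frac{q^+-q}{q}. \tag{4}$$

So a direction computed at the start of the step gains less than its linear model predicts, and these losses accumulate. A direction computed at the end of the step would gain more. The reflected point is a free estimate of the end point. It need not give the favorable inequality in any single step, but it does so, up to a small error, after summation over the steps.

## 3 Properties of kernel functions and reflected sequences

We assume that $\psi\in C^2(0,\infty)$ and that, for some constant $M$,

$$\psi(1)=\psi'(1)=0,\qquad 1\le\psi''(t)\le M\quad\text{and}\quad\psi'(t)\le t\quad\text{for }t\ge\tfrac12. \tag{5}$$

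This holds for every kernel $\frac{t^2-1}2+\psi_b(t)$ in which $\psi_b$ is convex and decreasing and $\psi_b''$ is bounded on $[\frac12,\infty)$. We may take $M=5$ for $\psi_b(t)=-\ln t$, and $M=9$ for (1).

**Lemma 3.1** *For $t\ge\frac12$ we have $\psi'(t)=\xi(t-1)$ with some $\xi\in[1,M]$. Moreover,*

$$\tfrac12(t-1)^2\le\psi(t)\le\tfrac M2(t-1)^2,\qquad|\psi'(t)|\le Mt,\qquad\psi'(t)\ge t-M,\qquad|(t\psi'(t))'|\le2Mt.$$

**Proof** Integrate the bounds on $\psi''$ from $1$ to $t$, and use $|t-1|\le t$. $\square$

The next lemma shows that the high differences of a reflected sequence are very small.

**Lemma 3.2** *Let $\mathcal E,\mathcal F$ be finite-dimensional complex normed spaces, and let $B\subset\mathcal E$ be the open unit ball centered at $z_0$. Let $V:B\to\mathcal E$ and $g:B\to\mathcal F$ be holomorphic, with $|V|\le h$ and $|g|\le1$. Let $j\ge1$ and $24jh\le1$. Suppose that $z_{-1},\dots,z_{2j}$ satisfy*

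$$|\partial z_k|\le h\quad(0\le k\le2j),\qquad|\partial z_{k+1}-V(\tilde z_k)|\le\eta\quad(0\le k<2j).$$

*Then $u_k=g(z_k)$ satisfies $|\partial^ju_{2j}|\le(12jh)^j+2^{j+3}j\eta$.*

**Proof** Take $z_0=0$, and suppose first that $\eta=0$. Give $\mathcal E\times\mathcal E$ the maximum norm. On its ball of radius $\frac13$ define

$$\Phi(a,b)=(b,\ b+V(2b-a)).$$

Then $|\Phi(\zeta)|\le|\zeta|+h$ and $|\Phi^2(\zeta)-\Phi(\zeta)|\le h$, where $\Phi^2=\Phi\circ\Phi$. Put

$$g_0(a,b)=g(b),\qquad g_{i+1}=g_i\circ\Phi^2-g_i\circ\Phi,\qquad R_i=\frac13-\frac i{6j}.$$

We claim that, for $i\le j$, the map $g_i$ is holomorphic and bounded by $(12jh)^i$ on $|\zeta|<R_i$. If $|\zeta|<R_{i+1}$, then $\Phi(\zeta)$ and $\Phi^2(\zeta)$ lie in the ball of radius $R_i-\frac1{12j}$. By Cauchy's estimate, $g_i$ is Lipschitz there with constant $12j(12jh)^i$. The claim follows by induction. Since $\Phi(z_{k-1},z_k)=(z_k,z_{k+1})$, we have $g_j(z_{-1},z_0)=\partial^ju_{2j}$. This settles the case $\eta=0$.

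For general $\eta$, let $\hat z_k$ be the exact sequence with the same two initial points. Both sequences and their reflected points stay in the ball of radius $\frac12$. There $V$ and $g$ have Lipschitz constants $2h$ and $2$. Thus $\delta_k=\max_{i\le k}|z_i-\hat z_i|$ satisfies $\delta_{k+1}\le(1+6h)\delta_k+\eta$, and so $\delta_{2j}\le4j\eta$. Replacing $\hat z$ by $z$ therefore changes the $j$th difference by at most $2^j\cdot8j\eta$. $\square$

If the high differences are small, the first differences dominate the second ones on average.

**Lemma 3.3** *Let $r\ge2$ be an integer, $0<\sigma\le\frac1{10}$, $\kappa=\sigma/r$ and $\eta\ge0$. Let $u_{-1}=u_0,u_1,\dots,u_N$ be vectors, let $\|\cdot\|_k$ be Euclidean norms, and let $\omega_k>0$. Suppose that, for $1\le k\le N$ and every vector $a$,*

$$\big|\|a\|_k^2-\|a\|_{k-1}^2\big|\le\kappa\|a\|_{k-1}^2,\qquad|\partial\omega_k|\le\kappa\omega_{k-1},\qquad\|\partial u_k\|_k\le\kappa\sqrt{\omega_k}.$$

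*Suppose also that $\|\partial^ju_k\|_k\le(\sigma^j+2^j\eta)\sqrt{\omega_k}$ for $1\le j\le r$ and $2r\le k\le N$. Put $\rho=(5\sigma)^{2r}+100^r\eta^2$. Then, for $1\le p\le q\le N$ and with absolute implied constants,*

$$\sum_{k=p}^q\|\partial^2u_k\|_k^2\le\frac12\sum_{k=p}^q\|\partial u_k\|_k^2+O(\sigma^2)(\omega_p+\omega_q)+O(\rho)\sum_{k=p}^q\omega_k .$$

**Proof** If $p<2r$, the terms with $k<2r$ contribute $O(r\kappa^2\omega_p)=O(\sigma^2\omega_p)$ to the left side. Also $\omega_{2r}=O(\omega_p)$ if $q\ge2r$. So we may assume $p\ge2r$. Put

$$U_j^2=\sum_{k=p}^q\|\partial^ju_k\|_k^2,\qquad\beta_j=\sigma^j+2^j\eta,\qquad B_j=(\beta_{j-1}+\beta_j)\sqrt{\omega_p+\omega_q}.$$

For $2\le j<r$ and $b=\partial^{j-1}u$ we have

$$\|\partial b_k\|_k^2=\langle\partial b_k,b_k\rangle_k-\langle\partial b_{k-1},b_{k-1}\rangle_k-\langle\partial^2b_k,b_{k-1}\rangle_k .$$

Sum over $p<k\le q$ and add $\|\partial b_p\|_p^2$. The first two terms telescope, apart from the change of inner product. The Cauchy–Schwarz inequality gives

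$$U_j^2\le B_j^2+\kappa U_{j-1}U_j+(1+\kappa)U_{j-1}U_{j+1}. \tag{6}$$

Let $\lambda_j=\frac14+2\kappa(r-j)\le\frac12$, $E_r=U_r$ and $E_j=5E_{j+1}+B_j$. We show by downward induction that

$$U_j\le\lambda_jU_{j-1}+E_j\qquad(2\le j\le r).$$

This is clear if $j=r$ or $U_j\le U_{j-1}/4$. Otherwise $U_{j-1}<4U_j$, and (6) with the induction hypothesis gives

$$U_j^2\le B_j^2+(\lambda_jU_{j-1}+5E_{j+1})U_j,$$

which implies the assertion. In particular $U_2^2\le\frac12U_1^2+2E_2^2$. Finally,

$$E_2=5^{r-2}U_r+\sum_{j=2}^{r-1}5^{j-2}B_j=O(\sqrt\rho)\Big(\sum_{k=p}^q\omega_k\Big)^{1/2}+O(\sigma)\sqrt{\omega_p+\omega_q}.\qquad\square$$

## 4 Analysis of the algorithm

Fix $\theta_0\in(0,1)$. Let $\theta_0\le\theta<1$ and $1\le\tau\le n$, and put

$$\ell=\ln\frac1{1-\theta},\qquad t_0=\max\Big\{\frac34,\sqrt{1-\theta_0}\Big\}<1.$$

### 4.1 The scaled vector at the start of an outer iteration

**Lemma 4.1** *If $v\ge t_0e$ and $\Psi(v)\le\tau$, then $\|v\|\le(1+\sqrt2)\sqrt n$. After the update of $\mu$, the new scaled vector $v^0$ satisfies*

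$$v^0\ge\nu_0e,\qquad\|v^0\|\le4\sqrt n\,\nu_0,\qquad\text{where }\nu_0=\frac{t_0}{\sqrt{1-\theta}}\in[1,\exp(\ell/2)]. \tag{7}$$

**Proof** Lemma 3.1 gives $\|v-e\|^2\le2\tau\le2n$. The update divides $v$ by $\sqrt{1-\theta}$. $\square$

### 4.2 The step size and the distance to the boundary

We use the step size

$$\alpha=\frac{\gamma}{\sqrt n\ln n+\ell^2}, \tag{8}$$

where $\gamma>0$ is sufficiently small in terms of $M$ and $\theta_0$. In this section implied constants depend only on $M$. Define

$$N=\Big\lceil\frac\ell\alpha\Big\rceil+\Big\lceil\frac2\alpha\ln\frac{169M^3n}\tau\Big\rceil,\qquad h=100M^2\alpha\sqrt n,\qquad r=\Big\lceil\frac1{10}\ln\frac1\alpha\Big\rceil,$$

$$\sigma=200rh,\qquad\eta=64r\alpha,\qquad\rho=(5\sigma)^{2r}+100^r\eta^2 .$$

By (8), $\sigma=O(\gamma\ln\frac1\gamma)$. For small $\gamma$ we therefore have $(5\sigma)^{2r}\le\alpha^2$. Since $\frac1{10}\ln100<0.47$, it follows that $\rho=O(\alpha^{3/2})$. Also $N\alpha^{3/2}=O(\sqrt\gamma)$. Hence

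$$h,\quad\sigma,\quad N\rho,\quad N\alpha^2\ \longrightarrow\ 0\qquad\text{as }\gamma\to0, \tag{9}$$

uniformly in $n$, $\theta$ and $\tau$.

Fix an outer iteration that starts with (7), and ignore its stopping test. Thus $z^{-1}=z^0$ and $z^{k+1}=z^k+\alpha D(\tilde z^k)$. Let $v^k$ and $\tilde v^k$ be the scaled vectors of $z^k$ and $\tilde z^k$. (This is the only exception to our tilde notation.) Put

$$\nu_k=\max\{1,\ \nu_0\exp(-\alpha k/2)\}.$$

**Lemma 4.2** *The points $z^k$ $(k\le N)$ and $\tilde z^k$ $(k<N)$ are strictly feasible, and*

(a) $v^k\ge t_0\nu_ke$ *for $k\le N$;*

(b) $\|v^k\|\le12M\sqrt n\,\nu_k$ *for $k\le N$;*

(c) $\|v^k\,\partial z^{k+1}/z^k\|\le\frac12h\nu_k$ *and* $\|\partial z^{k+1}/z^k\|_\infty\le h$ *for $k<N$.*

**Proof** The equality constraints are always preserved, and (a) and (b) hold for $k=0$. Let $l<N$. Assume (a) and (b) for $k\le l$, and (c) for $k<l$.

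*Step 1: the next step is short.* By (c), each component of $\tilde z^l/z^l$ lies in $[1-2h,1+2h]$. Hence $\tilde z^l>0$ and $\tilde v^l\ge\frac12e$. By (3), Lemma 3.1 and (b),

$$\|v^l\,\partial z^{l+1}/z^l\|\le2\alpha\|\psi'(\tilde v^l)\|\le48M^2\alpha\sqrt n\,\nu_l .$$

Together with (a), this proves (c) for $k=l$. In particular $z^{l+1}>0$.

*Step 2: a holomorphic model of nearby steps.* Fix $p\le l$, and let $z=(x,s)$ be complex with $|z_i/z_i^p-1|<\frac18$ for all $i$. Consider the first two equations of (2) together with

$$s\Delta x+x\Delta s=\mu v^pf. \tag{10}$$

Put $d=v^p\Delta x/x^p+v^p\Delta s/s^p$. Its two summands are $Pd$ and $(I-P)d$ for a fixed orthogonal projection $P$. So (10) reads $(I+R)d=f$, where

$$R=\operatorname{diag}(s/s^p-e)P+\operatorname{diag}(x/x^p-e)(I-P),\qquad\|R\|\le\tfrac14 .$$

The solution is therefore unique and holomorphic in $z$. By (a) it satisfies

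$$\|(\Delta x,\Delta s)/z^p\|_\infty\le2\|f\|/\nu_p. \tag{11}$$

Let $V(z)$ be the solution for $f=-\alpha\psi'(v^p)$. By (b) and (11), $\|V(z)/z^p\|_\infty\le h$.

Now let $p\le k\le l$ and $k<p+2r$. By (c), $\tilde z^k/z^p$ differs from $1$ by $O(rh)$ in each component, and $\|\tilde v^k-v^p\|=O(rh\nu_p)$. The step $\partial z^{k+1}$ solves (10) at $z=\tilde z^k$ with $f=-\alpha\tilde v^k\psi'(\tilde v^k)/v^p$. By the last inequality of Lemma 3.1, this $f$ differs from $-\alpha\psi'(v^p)$ by $O(\alpha rh\nu_p)$ in norm. Hence (11) and (9) give

$$\|(\partial z^{k+1}-V(\tilde z^k))/z^p\|_\infty\le\alpha .$$

*Step 3: a summed form of the left inequality in (4).* Fix one of the $2n$ coordinates and put $u_k=\ln z_i^k$. Apply Lemma 3.2 with the center $z^p$, the norm $8\|\cdot/z^p\|_\infty$ and $g(z)=\ln(z_i/z_i^p)$. Its parameters $h$ and $\eta$ are here $16h$ and $8\alpha$. Taking $p=k-2j$, we get

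$$|\partial^ju_k|\le\sigma^j+2^j\eta\qquad(1\le j\le r,\quad2j\le k\le l+1).$$

Also $|\partial u_k|\le2h\le\sigma/r$. So Lemma 3.3 applies, with the absolute value as norm and $\omega_k=1$. Taylor expansion gives

$$\frac{\partial z_i^k}{\tilde z_i^{k-1}}=\frac{\exp(\partial u_k)-1}{2-\exp(-\partial u_{k-1})}=\partial u_k+\frac{(\partial^2u_k)^2-(\partial u_{k-1})^2}2+O(h)\big((\partial u_k)^2+(\partial u_{k-1})^2\big).$$

Sum over $p<k\le l+1$, for any $p\le l+1$. Shifting an index costs $O(h^2)$. After Lemma 3.3 is applied, $\sum(\partial u_k)^2$ has the coefficient $-\frac14+O(h)$, which is negative. Thus

$$\sum_{k=p}^{l}\frac{\partial z_i^{k+1}}{\tilde z_i^k}\le\ln\frac{z_i^{l+1}}{z_i^p}+E,\qquad E=O(\sigma^2+N\rho). \tag{12}$$

*Step 4: proof of (a).* Add (12) for $x_i$ and for $s_i$, and use (3) at $\tilde z^k$. This gives

$$\ln\frac{v_i^{l+1}}{v_i^p}\ge-\frac\alpha2\sum_{k=p}^l\frac{\psi'(\tilde v_i^k)}{\tilde v_i^k}-E. \tag{13}$$

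With $p=0$ and $\psi'(t)\le t$, we obtain $v_i^{l+1}\ge\nu_0\exp(-\alpha(l+1)/2-E)$.

Next take the smallest $p\in\{0,\dots,l+1\}$ such that $\tilde v_i^k\le1$ for all $p\le k\le l$. Then the sum in (13) is nonpositive. If $p=0$, then $v_i^p\ge1$. If $p>0$, then $\tilde v_i^{p-1}>1$, so $v_i^p\ge1-O(h)$.

The two estimates together give $v_i^{l+1}\ge(1-O(h+E))\nu_{l+1}$. By (9), this proves (a).

*Step 5: proof of (b).* The function $x^Ts$ is affine on the feasible set. So $G_k=\|v^k\|^2$ satisfies

$$\partial G_{k+1}=-\alpha\sum_i\tilde v_i^k\psi'(\tilde v_i^k),\qquad\|\tilde v^k\|^2=G_k+\partial G_k .$$

Lemma 3.1 and (c) give $|\partial G_k|\le2M\alpha G_k$. Using $\psi'(t)\ge t-M$, we find

$$G_{k+1}\le(1-\alpha+2M\alpha^2)G_k+2M\alpha\sqrt{nG_k}.$$

Hence $\|v^{k+1}\|\le(1-\frac\alpha2+M\alpha^2)\|v^k\|+M\alpha\sqrt n$ for all $k\le l$. By (7) and (9),

$$\|v^{l+1}\|\le2\exp(-\alpha(l+1)/2)\|v^0\|+4M\sqrt n\le12M\sqrt n\,\nu_{l+1}.\qquad\square$$

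### 4.3 Decrease of the barrier function

**Lemma 4.3** *We have $\Psi(v^N)\le\tau$.*

**Proof** Let $k_0=\lceil\ell/\alpha\rceil$ and $k_0\le k<N$, so that $\nu_k=1$. Expand $v^{k+1}=v^k\sqrt{(x^{k+1}/x^k)(s^{k+1}/s^k)}$, and use (3) and Lemma 4.2(c). This gives

$$\big\|v^{k+1}-v^k+\tfrac\alpha2\psi'(\tilde v^k)\big\|=O(\alpha h)\|\psi'(\tilde v^k)\|.$$

Lemma 4.2(c) also gives $\|\tilde v^k-v^k\|=O(h)$, and hence $\|\psi'(\tilde v^k)-\psi'(v^k)\|=O(h)$. By Lemma 3.1, $|t-1-\frac\alpha2\psi'(t)|\le(1-\frac\alpha2)|t-1|$ and $\|\psi'(v^k)\|\le M\|v^k-e\|$. For small $\gamma$ we conclude that

$$\|v^{k+1}-e\|\le\big(1-\tfrac\alpha4\big)\|v^k-e\|+O(\alpha h).$$

Since $\|v^{k_0}-e\|\le13M\sqrt n$, the definition of $N$ yields

$$\|v^N-e\|\le\sqrt{\tau/M}+O(h)\le\sqrt{2\tau/M}.$$

Now apply the upper bound on $\psi$ in Lemma 3.1. $\square$

## 5 Complexity of the algorithm

### 5.1 Large updates

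**Theorem 5.1** *Let $\psi$ satisfy (5), and let $x=s=e$ be feasible. Let $\theta_0\le\theta<1$ and $1\le\tau\le n$. There is $\gamma=\gamma(M,\theta_0)>0$ such that the algorithm in Fig. 1, with the step size (8), has the following properties. All iterates are strictly feasible and satisfy $v\ge t_0e$. The algorithm stops with $x^Ts<6\varepsilon$, after solving*

$$O\Big(\big(\sqrt n\ln n+\ell^2\big)\Big(\ell+\ln\frac{2n}\tau\Big)\Big(1+\frac1\ell\ln\frac n\varepsilon\Big)\Big)$$

*linear systems. The implied constant depends only on $M$ and $\theta_0$.*

**Proof** Initially $v=e$. Suppose that $v\ge t_0e$ and $\Psi(v)\le\tau$ before an update. By Lemmas 4.1–4.3, the inner loop ends after at most $N$ iterations, and both conditions then hold again. There are at most $1+\frac1\ell\ln\frac n\varepsilon$ outer iterations. At the end, Lemma 4.1 gives $x^Ts=\mu\|v\|^2<6\varepsilon$. $\square$

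**Corollary 5.2** *For fixed $\theta\in(0,1)$ and $\tau=n$, the number of iterations is*

$$O\Big(\sqrt n\log n\log\frac n\varepsilon\Big).$$

*For $\tau=n$, the same bound holds uniformly over all $\theta\ge\theta_0$ with $\ell\le\min\{n^{1/4},2\ln\frac n\varepsilon\}$. In particular it holds for the single update $\theta=1-\frac\varepsilon{2n}$ whenever $\ln\frac{2n}\varepsilon\le n^{1/4}$.*

### 5.2 Barrier parameter zero

We now consider the SDO problem

$$\min\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i\ \text{for all }i,\ X\succeq0\}$$

over symmetric $n\times n$ matrices. LO is the diagonal case. Let $\mathcal L=\{D:\langle A_i,D\rangle=0\text{ for all }i\}$. A matrix $S\succeq0$ is dual feasible if $S\in C+\mathcal L^\perp$, and the duality gap is then $\langle X,S\rangle$. We assume that $X=S=I$ is feasible and, to exclude a constant objective, that $C\notin\mathcal L^\perp$.

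Dikin's step of length $h$ is

$$D_h(X)=\arg\min\{\langle C,D\rangle:\ D\in\mathcal L,\ \|X^{-1/2}DX^{-1/2}\|_F\le h\}.$$

It is the normalized limit, as $\mu\to0$, of the Newton direction for $\langle C,X\rangle/\mu-\ln\det X$. The reflected method is

$$X_{-1}=X_0=I,\qquad X_{k+1}=X_k+D_h(\tilde X_k). \tag{14}$$

The following quantities serve only as a stopping certificate. Put $Y_0=2I$, $T_0=2$, and

$$\partial Y_k=-\tilde X_{k-1}^{-1}\,\partial X_k\,\tilde X_{k-1}^{-1},\qquad\partial T_k=\frac{h^2}{|\langle C,\partial X_k\rangle|},\qquad W_k=\langle X_k,Y_k\rangle .$$

The optimality condition for $D_h$ says that $\partial Y_k\in(\partial T_k)C+\mathcal L^\perp$. Hence $Y_k\in T_kC+\mathcal L^\perp$. We stop as soon as $W_k/T_k\le\varepsilon$. In this subsection implied constants are absolute.

**Lemma 5.3** *Let $r\ge2$ be an integer and $h=\gamma/r$, where $\gamma$ is sufficiently small. Then all $X_k$ and $\tilde X_k$ are positive definite. Moreover, for some $\sigma=O(\gamma)$ and every $l\ge1$,*

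$$Y_l\succeq(1-O(\sigma^2))X_l^{-1}-O\big((5\sigma)^{2r}\big)\sum_{k=1}^lX_k^{-1}.$$

**Proof** Call $\|X^{-1/2}DX^{-1/2}\|_F$ the length of $D$ at $X$. We show by induction that $\tilde X_k\succ0$ and that $\partial X_k$ has length at most $2h$ at $\tilde X_k$. If this holds for $k$, then $\tilde X_{k+1}-\tilde X_k=2\partial X_{k+1}-\partial X_k$ has length at most $4h$ at $\tilde X_k$. So $\tilde X_{k+1}\succeq(1-4h)\tilde X_k$, and $\partial X_{k+1}$ has length at most $h/(1-4h)\le2h$ at $\tilde X_{k+1}$. It follows that $X_k\succ0$ and $-2hX_k\preceq\partial X_{k+1}\preceq2hX_k$.

Next we extend $D_h$ holomorphically near an iterate $X_p$. After a congruence we may take $X_p=I$. Let $P$ be the projection onto $\mathcal L$, and let $G=PC/\|PC\|_F$. Let $X$ be complex symmetric with $\|X-I\|<\frac18$ in operator norm. The map $D\mapsto X^{-1}DX^{-1}-D$ has norm at most $(\frac87)^2-1<\frac13$ for the Frobenius norm. So the equation $P(X^{-1}DX^{-1})=-G$ has a unique solution $D$ in the complexification of $\mathcal L$. This solution is holomorphic in $X$ and satisfies $\|D+G\|_F\le\frac12$. Therefore

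$$V(X)=\frac{hD}{\sqrt{-\operatorname{tr}(GD)}}$$

is holomorphic, has norm at most $3h$, and equals $D_h(X)$ for real $X$.

Fix a real vector $w\ne0$, and put

$$u_k=X_k^{-1}w,\qquad\|a\|_k^2=a^TX_ka,\qquad\omega_k=w^TX_k^{-1}w .$$

On the complex ball above, $\|X^{-1}w\|_p\le\frac87\sqrt{\omega_p}$. Apply Lemma 3.2 with eight times the operator norm, with $\eta=0$, and with $g$ a multiple of $X^{-1}w$. Norms and weights whose indices differ by at most $2r$ agree within a factor $2$. We obtain

$$\|\partial^ju_k\|_k\le\sigma^j\sqrt{\omega_k}\qquad(1\le j\le r,\quad k\ge2j),$$

where $\sigma$ is a sufficiently large absolute multiple of $rh=\gamma$. The other hypotheses of Lemma 3.3 follow from $-2hX_k\preceq\partial X_{k+1}\preceq2hX_k$.

Let $\bar u=\tilde X_{k-1}^{-1}w$. Expanding the squares shows that

$$\partial\omega_k-w^T(\partial Y_k)w=\|u_k-\bar u\|_k^2-\|u_{k-1}-\bar u\|_{k-1}^2 .$$

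The resolvent identity gives $\bar u-u_{k-1}=\tilde X_{k-1}^{-1}X_{k-2}\,\partial u_{k-1}$. The matrix in this formula differs from $I$ by $O(h)$ in the operator norm of $\|\cdot\|_k$. Hence

$$\partial\omega_k-w^T(\partial Y_k)w\le\|\partial^2u_k\|_k^2-\|\partial u_{k-1}\|_{k-1}^2+O(h)\big(\|\partial u_k\|_k^2+\|\partial u_{k-1}\|_{k-1}^2\big).$$

Sum over $1\le k\le l$ and apply Lemma 3.3. The sum of the $\|\partial u_k\|_k^2$ has a negative coefficient and may be dropped. Thus

$$\omega_l-\omega_0-w^T(Y_l-Y_0)w\le O(\sigma^2)(\omega_0+\omega_l)+O\big((5\sigma)^{2r}\big)\sum_{k=1}^l\omega_k .$$

Since $w^TY_0w=2\omega_0$ and $w$ is arbitrary, the lemma follows. $\square$

**Theorem 5.4** *Suppose that $X=S=I$ is feasible and $C\notin\mathcal L^\perp$. Let $L=\ln\frac n\varepsilon$, $r=2+\lceil\ln(nL)\rceil$ and $h=\gamma/r$, where $\gamma$ is a sufficiently small absolute constant. Then method (14) stops after*

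$$O\big(\sqrt n\,L\log(nL)\big)$$

*iterations. At that point $X_k$ and $Y_k/T_k$ are strictly primal and dual feasible, with duality gap at most $\varepsilon$.*

**Proof** We prove by induction, up to and including the last iteration, that

$$Y_l\succeq\tfrac12X_l^{-1}. \tag{15}$$

It holds for $l=0$. We first derive two consequences of (15).

Let $H=\tilde X_{k-1}^{-1/2}\,\partial X_k\,\tilde X_{k-1}^{-1/2}$. Both $\partial X_k$ and $\partial X_{k-1}$ have length $O(h)$ at $\tilde X_{k-1}$. So

$$\langle\partial Y_k,X_k\rangle=-\operatorname{tr}H+O(h^2),\qquad\partial\ln\det X_k=\operatorname{tr}H+O(h^2).$$

Also $\langle Y_{k-1},\partial X_k\rangle=T_{k-1}\langle C,\partial X_k\rangle=-h^2T_k/\partial T_k+h^2$. Since $\partial W_k=\langle\partial Y_k,X_k\rangle+\langle Y_{k-1},\partial X_k\rangle$, summation gives

$$W_l+h^2\sum_{k=1}^l\frac{T_k}{\partial T_k}\le2n-\ln\det X_l+O(lh^2). \tag{16}$$

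Because $I\in C+\mathcal L^\perp$, we have $\operatorname{tr}Y_l=W_l+T_l\langle I,I-X_l\rangle\le W_l+nT_l$. By (15), the arithmetic–geometric mean inequality and $T_l\ge2$,

$$-\ln\det X_l\le n\ln\frac{2\operatorname{tr}Y_l}n\le n\ln(2T_l)+\frac{W_l}2 .$$

Insert this into (16). Since $\sum_k\partial T_k/T_k\le\ln T_l$, the Cauchy–Schwarz inequality yields

$$l^2\le\ln T_l\sum_{k=1}^l\frac{T_k}{\partial T_k}=O\Big(\frac{n\ln^2T_l}{h^2}+l\ln T_l\Big).$$

Solving for $l$ and returning to (16), we obtain

$$l=O\big(\sqrt n\,h^{-1}\ln T_l\big),\qquad W_l=O(n\ln T_l). \tag{17}$$

Now assume that, for every $k<l$, (15) holds and the method has not stopped. Then $\varepsilon<W_k/T_k=O(n/\sqrt{T_k})$, so $\ln T_k=O(L)$. By (17),

$$W_k=O(nL)\quad(k<l),\qquad l=O(\sqrt n\,L/h). \tag{18}$$

Every step decreases the objective. Therefore, for $k<l$,

$$\tfrac12\operatorname{tr}(X_k^{-1}X_l)\le\langle Y_k,X_l\rangle=W_k+T_k\langle C,X_l-X_k\rangle\le W_k .$$

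This implies $X_k^{-1}\preceq2W_kX_l^{-1}$. Lemma 5.3 and (18) now give

$$Y_l\succeq\Big(1-O(\sigma^2)-O\big((5\sigma)^{2r}n^{3/2}L^2r/\gamma\big)\Big)X_l^{-1}.$$

For small $\gamma$ we have $(5\sigma)^{2r}=O(\gamma^2\exp(-4r))$, while $nL\le\exp(r)$. So both error terms are $O(\gamma)$, and (15) holds for $l$.

This completes the induction. The iteration bound is (18). By (15), $Y_k/T_k$ is strictly dual feasible, and its gap with $X_k$ is $W_k/T_k$. $\square$

### 5.3 The method without reflection

The following example is in the spirit of [12]. It has a central starting point.

**Proposition 5.5** *Let $q=n-2\ge64$. Consider the problem of minimizing $\operatorname{tr}X$ over the positive semidefinite matrices*

$$X=\operatorname{diag}\left(\begin{pmatrix}1&y\\y&z\end{pmatrix},\ \Big(1+\frac y{\sqrt q}\Big)I_q\right),\qquad y,z\in\mathbb R,$$

*for which $X=S=I$ is feasible. Run $X_{k+1}=X_k+D_{h_k}(X_k)$ from $X_0=I$, with any lengths $h_k>0$ that preserve strict feasibility. Then the objective error is at least $q/16$ for all $k\le q/16$. If $h_k=h$ is constant and $32/\sqrt q\le h<1$, this remains true for all $k$.*

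**Proof** Put $g=z-y^2$. The objective error is $g+(y+\sqrt q/2)^2$, so it suffices to show that $y\ge-\sqrt q/4$. Initially $y=0$ and $g=1$.

Suppose that $-\sqrt q/4\le y\le0$ and $g\le1$. Describe a step by $a=\Delta y$ and $b=\Delta z-2y\Delta y$. It changes the objective by $b+(2y+\sqrt q)a$, and it changes $g$ by $b-a^2$. Its squared length is

$$\frac{b^2}{g^2}+\frac{\beta a^2}g,\qquad\beta=2+\frac g{(1+y/\sqrt q)^2}\in[2,4].$$

Dikin's step therefore has $a,b<0$ and $|b|=\beta g|a|/(2y+\sqrt q)\le g|a|$. In particular $g$ decreases by at least $a^2$. So the squares $a^2$ sum to at most $1$, and $|y|\le\sqrt k$ after $k\le q/16$ steps.

For constant length $h$, the same formulas give $2a^2/g\le h^2\le5a^2/g$. Thus $g\le(1-h^2/5)^k$ after $k$ steps, and

$$|y|\le\frac h{\sqrt2}\sum_{k\ge0}\Big(1-\frac{h^2}5\Big)^{k/2}<\frac8h\le\frac{\sqrt q}4.\qquad\square$$

For $\varepsilon=1$ and large $n$, the length $h$ in Theorem 5.4 lies in the range of this proposition. With that length, the reflected method solves the example in $O(\sqrt n\log^2n)$ iterations, whereas Dikin's method never does.

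## 6 Conclusions

Computing the direction at the reflected point keeps the scaled iterates above a constant, which is the property missing from the analysis in [1]. From a central start, this gives the large-update bound $O(\sqrt n\log n\log\frac n\varepsilon)$ for every kernel satisfying (5), including the classical logarithmic one. It also gives a nearly square-root bound for Dikin's direction in LO and SDO, where no barrier term is present.

We have not removed the last logarithmic factor. It enters because Lemma 3.2 is used for differences of logarithmic order. Our proofs also require a constant step length, and they do not determine the worst-case complexity of the unreflected algorithm in [1]. It would be useful to know whether the reflected step can be combined with a line search without losing these bounds.
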